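\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mI}{\mathcal I}
\newcommand{\mJ}{\mathcal J}
\newcommand{\mK}{\mathcal K}
\newcommand{\diver}{{\rm div}}
\newcommand{\pd}{\partial}
\newcommand{\s}{\sigma}
\newcommand{\half}{\frac12}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Critical exponents for a quadratic Mean Field Games model with Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quadratic Mean Field Games system for the Langevin equation in dimension $d$, with bounded drift and a non-monotone reward depending locally on the phase space density $m$ and on the spatial density $\rho$. Under boundedness and decay conditions on the data, we prove that a bounded solution exists if the reward grows at most like $m^\alpha+\rho^\beta$ with $\alpha<\frac1{2d}$ and $\beta<\frac2{3d}$. Its negative part may grow arbitrarily fast in $m$, and like $\rho^\beta$ in $\rho$. A virial identity shows that both exponents in the upper bound are optimal for the existence of bounded solutions. For rewards that are independent of $\rho$ and satisfy a one-sided Lipschitz condition, solutions are obtained as limit points of an iteration involving only linear equations.
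\end{abstract}

\noindent{\footnotesize \textbf{AMS-Subject Classification:} 35Q89, 35K70, 35B33, 91A16}.

\section{Introduction}
Mean Field Games (MFG), introduced in \cite{hcm,ll}, describe equilibria in a continuum of identical optimizing agents. In kinetic models the agents steer their acceleration, so that the state $z=(x,v)\in\R^{2d}$ consists of a position and a velocity (see for example \cite{ammt}). We are concerned with the model of Camilli \cite{C}, in which an agent follows the controlled Langevin equation
\[
dX_s=V_s\,ds,\qquad dV_s=\big(-b(X_s)+a_s\big)\,ds+\s\,dB_s,\qquad Z_s=(X_s,V_s),
\]
and selects the control $a$ so as to maximize
\[
\EE\Big\{\int_t^T\Big[f\big(s,Z_s,m(s,Z_s),\rho(s,X_s)\big)-\half|a_s|^2\Big]ds+u_T(Z_T)\Big\}.
\]
Here $m$ is the density of the population. We also allow the reward to depend on the spatial density $\rho(t,x)=\int m(t,x,v)\,dv$, which measures crowding regardless of velocity. Set $Q=(0,T)\times\R^{2d}$ and
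\[
L=\frac{\s^2}2\Delta_v-b(x)\cdot D_v+v\cdot D_x,\qquad
L^*=\frac{\s^2}2\Delta_v+b(x)\cdot D_v-v\cdot D_x .
\]
The value function $u$ and the density $m$ are governed by the system
\begin{equation}\label{MFG}
\begin{cases}
\pd_tu+Lu+\half|D_vu|^2=-f(t,z,m,\rho)&\text{in }Q,\\
\pd_tm-L^*m+\diver_v(mD_vu)=0&\text{in }Q,\\
m(0)=m_0,\quad u(T)=u_T .
\end{cases}
\end{equation}
The substitution of \cite{G,gll},
\begin{equation}\label{change}
u=\s^2\ln\phi,\qquad m=\phi\psi,
\end{equation}
leads to the kinetic Fokker-Planck system
\begin{equation}\label{KFP}
\begin{cases}
\pd_t\phi+L\phi=-q\phi,\qquad \phi(T)=g:=e^{u_T/\s^2},\\
\pd_t\psi-L^*\psi=q\psi,\qquad \phi(0)\psi(0)=m_0,
\end{cases}
\end{equation}
where the potential is
\begin{equation}\label{pot}
q=\s^{-2}f(t,z,m,\rho).
\end{equation}

The main theorem of \cite{C} gives a weak solution when $f=f(z,m)$ is bounded, nonpositive and strictly decreasing in $m$. It uses the monotone iteration of Gu\'eant \cite{G}. Later, Mimikos-Stamatopoulos \cite{ms} treated Lipschitz Hamiltonians and, for Hamiltonians of quadratic growth, obtained renormalized $L^1$ solutions with unbounded monotone couplings. Ambrose, Griffin-Pickering and M\'esz\'aros \cite{agm} obtained regular solutions without monotonicity under a smallness condition. First order kinetic games with local couplings are studied in \cite{gm}, and kinetic planning problems in \cite{bdh}.

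More is known for nondegenerate diffusions in dimension $N$. With a quadratic Hamiltonian, local costs that are bounded below need no growth restriction \cite{cllp}. For the aggregating reward $m^\alpha$, solutions exist if $\alpha<2/N$ \cite{cgo,ct} and may fail to exist if $\alpha\ge2/N$ \cite{cgh}. To our knowledge, no such threshold was known for \eqref{MFG}. We show that there are two, one for each density:
\[
\alpha_*=\frac1{2d},\qquad \beta_*=\frac2{3d}.
\]

For the existence results we assume that $\s>0$, $b\in L^\infty(\R^d;\R^d)$, and that $f(t,z,m,r)$ is measurable in $(t,z)$ and continuous in $(m,r)\in[0,\infty)^2$. The data satisfy, for some $K>0$,
\begin{equation}\label{data}
\begin{gathered}
m_0\text{ is a probability density},\quad m_0\le K\omega,\quad \omega(v):=(1+|v|)^{-d-1},\\
u_T\text{ is continuous and bounded above},\\
u_T\text{ is bounded, or $m_0$ has compact support}.
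\end{gathered}
\end{equation}
A \emph{bounded solution} is a pair of nonnegative functions $\phi,\psi\in L^\infty(Q)\cap C([0,T];L^1_{loc}(\R^{2d}))$ that solves the system in the sense of distributions and for which $\rho$, $\sqrt{T-t}\,D_v\phi$ and $\sqrt t\,D_v\psi$ are bounded.

\begin{theorem}\label{thm:main}
There is $\kappa_0>0$, depending only on $d,\s,T,\|b\|_\infty$, with the following property. Assume \eqref{data} and one of the following conditions.
\begin{itemize}
\item[(A)] For some $\alpha\in(0,\alpha_*)$, $\beta\in(0,\beta_*)$, $K>0$ and some nondecreasing $h:[0,\infty)\to[0,\infty)$,
\[
-h(m)-Kr^\beta\le f(t,z,m,r)\le K(1+m^\alpha+r^\beta).
\]
\item[(B)] For some $K>0$,
\[
-K\le f(t,z,m,r)\le K+\kappa_0(m^{\alpha_*}+r^{\beta_*}).
\]
\end{itemize}
Then \eqref{KFP}-\eqref{pot} has a bounded solution, and the pair $(u,m)$ given by \eqref{change} solves \eqref{MFG} almost everywhere. The function $u$ is locally bounded, $m(t)$ is a probability density, and $m\le C\omega$. For $w=u,m$ and every $p<\infty$,
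\begin{equation}\label{reg}
(\pd_t+v\cdot D_x)w,\ D_vw,\ D_v^2w\in L^p_{loc}(Q).
\end{equation}
\end{theorem}

Condition (A) involves no monotonicity, sign or smallness, and $h$ is arbitrary. For instance, $f=m^\alpha+\rho^\beta-e^m(1+\sin m)$ is allowed for every horizon $T$. For the unbounded terminal data of \cite{C} together with an $m_0$ whose support is unbounded in $x$, see Remark \ref{rem}.

The next result shows that the exponents in the upper bound of (A) are optimal, and that the smallness of $\kappa_0$ in (B) cannot be dispensed with.

\begin{theorem}\label{thm:non}
Let $T,\s>0$, $b=0$, $u_T=0$ and
\[
m_0(x,v)=(2\pi\s^2\varepsilon^4)^{-d}\exp\Big(-\frac{|x|^2}{2\s^2\varepsilon^6}-\frac{|v|^2}{2\s^2\varepsilon^2}\Big).
\]
Let $\kappa>0$, and let either $f=\kappa m^\alpha$ with $\alpha\ge\alpha_*$, or $f=\kappa\rho^\beta$ with $\beta\ge\beta_*$. If the exponent equals its critical value, assume also $\kappa>\kappa_1$, where $\kappa_1=\kappa_1(d,\s)$ is given in \eqref{kappa1}. Then, for all sufficiently small $\varepsilon>0$, system \eqref{KFP}-\eqref{pot} has no bounded solution, even if the gradient bounds are omitted from the definition.
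\end{theorem}

Without monotonicity, the order structure behind the iteration of \cite{C,G} is lost. We replace it with a relaxation of the potential, of the mirror descent type used in \cite{omd}. Suppose that $f$ does not depend on $r$, and fix $n>0$ and $\theta\in(0,1)$. Starting from $q^{(0)}=0$, let $(\phi^{(k)},\psi^{(k)})$ solve the linear equations \eqref{KFP} with $q=q^{(k)}$, and set
\begin{equation}\label{scheme}
q^{(k+1)}=(1-\theta)q^{(k)}+\frac\theta{\s^2}f\big(t,z,\min\{\phi^{(k)}\psi^{(k)},n\}\big).
\end{equation}

\begin{theorem}\label{thm:scheme}
Under the assumptions of Theorem \ref{thm:main}, let $f$ be independent of $r$. Suppose that for every $n$ there is $\ell_n\ge0$ such that $m\mapsto f(t,z,m)+\ell_nm$ is nondecreasing on $[0,n]$. If $n$ is large enough, and $\theta$ is small enough depending on $n$, then every subsequence of $(\phi^{(k)},\psi^{(k)})$ has a further subsequence converging pointwise to a bounded solution of \eqref{KFP}-\eqref{pot}.

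The whole sequence converges if there are at most countably many bounded solutions. This holds in particular if $f$ is nonincreasing in $m$, in which case the bounded solution is unique.
\end{theorem}

We do not determine the exact critical constant between $\kappa_0$ and $\kappa_1$, and we do not claim that the term $-Kr^\beta$ in the lower bound of (A) is optimal.

\section{Existence for the kinetic Fokker-Planck system}
This section contains the proof of Theorem \ref{thm:main}. As in the theory of the Schr\"odinger problem \cite{leo}, we view $\phi\psi$ as the marginal of a measure on paths. We control $m$ and $\rho$ by the relative entropy of that measure. A stopping time argument then bounds $\phi(0)$ from below, however fast $h$ grows.

We use three classical results.
\begin{itemize}
\item \emph{Interior regularity} \cite[Theorem 18]{rs}. If $1<p<\infty$ and both $w$ and $(\pd_t+v\cdot D_x\pm\frac{\s^2}2\Delta_v)w$ belong to $L^p_{loc}(Q)$, then \eqref{reg} holds.
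\item \emph{Khasminskii's lemma} \cite{kh}. If $w\ge0$ and a Markov process satisfies $\EE_{t,z}\int_t^{t_2}w(s,Z_s)ds\le\half$ for all $z$ and $t\in[t_1,t_2]$, then $\EE_{t,z}\exp\int_t^{t_2}w(s,Z_s)ds\le2$ for the same $(t,z)$.
\item \emph{The Hardy-Littlewood-Sobolev inequality}. If $p>2$, convolution with $|t|^{-1+1/p}$ is bounded from $L^{2p/(p+2)}(\R)$ to $L^2(\R)$.
\end{itemize}

Adding a constant to $u_T$, we may assume $g\le1$. We write $(w,w')=\int_Qww'$. Let $\PP_{t,z}$ be the law of the uncontrolled process with $Z_t=z$. When $b=0$, its semigroup is
\begin{equation}\label{free}
P_tw(x,v)=\EE\,w\big((x+tv,v)+N_t\big),\qquad
\Sigma_t=\s^2\begin{pmatrix}t^3/3&t^2/2\\t^2/2&t\end{pmatrix}\otimes I_d,
\end{equation}
where $N_t$ is a centered Gaussian vector with covariance $\Sigma_t$. In particular $\|D_vP_tw\|_\infty\le Ct^{-1/2}\|w\|_\infty$. For bounded $b$, the Markov family $\PP_{t,z}$ is obtained from this one by Girsanov's theorem. Each moment of the Girsanov density is bounded in terms of $\s,T,\|b\|_\infty$.

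Let $\hat Z=(\hat X,\hat V)$ be the diffusion with generator $L^*$, and let $\hat\EE_z$ denote expectation when $\hat Z_0=z$. It is the image of $Z$ under $v\mapsto-v$, so estimates for $Z$ apply to $\hat Z$ as well. For a bounded Borel function $q$, define
\begin{equation}\label{FK}
\begin{aligned}
\phi_q(t,z)&=\EE_{t,z}\Big[g(Z_T)\,e^{\int_t^Tq(s,Z_s)ds}\Big],\\
\psi_q(t,z)&=\hat\EE_z\Big[\frac{m_0(\hat Z_t)}{\phi_q(0,\hat Z_t)}\,e^{\int_0^tq(t-s,\hat Z_s)ds}\Big],
\end{aligned}
\end{equation}
and set $m_q=\phi_q\psi_q$, $\rho_q=\int m_q\,dv$. The functions corresponding to $q=0$ are denoted by $\bar\phi,\bar\psi,\bar m,\bar\rho$. Inside expectations we abbreviate $q(s,Z_s)\,ds$ to $q$.

Since $\bar\phi(t,z)\ge\PP_{t,z}(|Z_T|\le R)\min_{|z'|\le R}g(z')$ for every $R$, the function $\bar\phi$ has a positive lower bound on compact sets. The last line of \eqref{data} is used only to ensure that
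\begin{equation}\label{c0}
c_0:=\inf_{\{m_0>0\}}\bar\phi(0,\cdot)>0 .
\end{equation}
From \eqref{FK} we have
\begin{equation}\label{compare}
e^{-T\|q\|_\infty}\bar\phi\le\phi_q\le e^{T\|q\|_\infty}\bar\phi,\qquad \psi_q\le e^{2T\|q\|_\infty}\bar\psi ,
\end{equation}
so $\mu_q:=\inf_{\{m_0>0\}}\phi_q(0,\cdot)$ is positive. Moreover $1+|v|\le(1+|\hat V_t|)(1+|\hat V_t-v|)$, and the moments of $\hat V_t-v$ are bounded uniformly in $z$. Hence $\hat\EE_z\,\omega(\hat V_t)^2\le C\omega(v)^2$, and the Cauchy-Schwarz inequality gives
\begin{equation}\label{weight}
\psi_q(t,z)\le\frac{C\omega(v)}{\mu_q}\Big(\hat\EE_z\,e^{2\int_0^tq^+(t-s,\hat Z_s)ds}\Big)^{1/2},
\end{equation}
with $C$ independent of $q$. In particular $m_q$ and $\rho_q$ are bounded.

We begin with the linear problem.

\begin{proposition}\label{prop:lin}
Let $q\in L^\infty(Q)$.
\begin{itemize}
\item[(i)] The pair $(\phi_q,\psi_q)$ is the unique bounded solution of \eqref{KFP}, and both functions satisfy \eqref{reg} for all $p<\infty$. Moreover, $m_q(t)$ is the density of $Z_t$ under the probability measure
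\[
d\Pi_q=\frac{g(Z_T)\,e^{\int_0^Tq}}{\phi_q(0,Z_0)}\,d\PP,\qquad \PP=\int m_0(z)\,\PP_{0,z}\,dz .
\]
\item[(ii)] For $0\le t<s\le T$ and $w\ge0$,
\begin{align}
\EE_{t,z}\,w(Z_s)&\le C(s-t)^{-\frac{2d}p}\|w\|_{L^p(\R^{2d})},&&1\le p<\infty,\label{ker1}\\
\EE_{t,z}\,w(X_s)&\le C(s-t)^{-\frac{3d}{2p}}\|w\|_{L^p(\R^{d})},&&1<p<\infty,\label{ker2}
\end{align}
where $C$ depends only on $p,d,\s,T,\|b\|_\infty$.
\item[(iii)] If $q_j\to q$ weakly-$*$ in $L^\infty(Q)$, then $\phi_{q_j},\psi_{q_j},\rho_{q_j}$ converge pointwise to $\phi_q,\psi_q,\rho_q$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Suppose first that $b,q,g$ are smooth with bounded derivatives. By the Feynman-Kac formula, $\phi=\phi_q$ is a classical solution with bounded spatial derivatives, and
\begin{equation}\label{duh}
\phi(t)=P_{T-t}g+\int_t^TP_{s-t}\big(q\phi-b\cdot D_v\phi\big)(s)\,ds .
\end{equation}
The gradient bound for $P_t$ and the singular Gronwall inequality give $\|D_v\phi(t)\|_\infty\le C(T-t)^{-1/2}$. Here $C$ depends on $b,q,g$ only through their sup norms.

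In general we mollify $b,q,g$. Since the process \eqref{free} has densities, Girsanov's formula shows that the corresponding functions \eqref{FK} converge pointwise for $t<T$. Their $v$-gradients converge weakly-$*$ away from $t=T$. Thus $\phi_q$ satisfies the gradient bound and \eqref{duh}, which gives the equation and the continuity in time.

Conversely, testing the equation with the Gaussian kernel shows that any bounded solution satisfies \eqref{duh}. Uniqueness follows from Gronwall's inequality for $\|w(t)\|_\infty+\|D_vw(t)\|_\infty$, where $w$ is the difference of two solutions. The same arguments apply to $\psi$, and \eqref{reg} follows from interior regularity.

For smooth coefficients and $w,w'\in C_c^\infty$, the adjointness of $L$ and $L^*$ gives
\begin{equation}\label{dual}
\int w(z)\,\hat\EE_z\Big[w'(\hat Z_t)e^{\int_0^tq(t-s,\hat Z_s)ds}\Big]dz
=\int w'(z)\,\EE_{0,z}\Big[w(Z_t)e^{\int_0^tq}\Big]dz .
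\end{equation}
The same approximation extends this to bounded $b,q$, and a monotone class argument extends it to all Borel $w,w'\ge0$. Take $w'=\psi_q(0)$ and $w=\zeta\phi_q(t)$. The Markov property then yields $\int\zeta\, m_q(t)\,dz=\EE_{\Pi_q}\zeta(Z_t)$.

(ii) For $b=0$, the densities of $Z_s$ and $X_s$ are bounded by $C(s-t)^{-2d}$ and $C(s-t)^{-3d/2}$. H\"older's inequality applied to the Girsanov density proves both estimates for $p>1$. By \eqref{dual} with $q=0$, the $L^2\to L^\infty$ bound for $\hat Z$ is an $L^1\to L^2$ bound for the semigroup of $Z$. Composing it with the case $p=2$ proves \eqref{ker1} for $p=1$.

(iii) Let $w_j=q_j-q$ and $y_j(t,z)=\EE_{t,z}\int_t^Tw_j$. The expected occupation measure of $(s,Z_s)$ is finite and absolutely continuous, so $y_j\to0$ pointwise and boundedly. By the Markov property,
\[
\EE_{t,z}\Big(\int_t^Tw_j\Big)^2=2\,\EE_{t,z}\int_t^T(w_jy_j)(s,Z_s)\,ds\longrightarrow0 .
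\]
Hence $\phi_{q_j}\to\phi_q$ pointwise, including at $t=0$. The same computation for $\hat Z$, together with \eqref{c0} and \eqref{compare}, gives $\psi_{q_j}\to\psi_q$. The convergence of $\rho_{q_j}$ follows from the domination \eqref{weight}.
\end{proof}

By part (i), the bounded solutions of \eqref{KFP}-\eqref{pot} correspond exactly to the bounded functions $q$ with $q=\s^{-2}f(\cdot,m_q,\rho_q)$.

Let $H(q'|q)$ be the relative entropy of $\Pi_{q'}$ with respect to $\Pi_q$, and let $\Lambda(q)=\int m_0\ln\phi_q(0)\,dz$. The definition of $\Pi_q$ gives
\begin{gather}
H(q'|q)=(q'-q,m_{q'})-\Lambda(q')+\Lambda(q),\label{ent}\\
H(q'|q)+H(q|q')=(q'-q,m_{q'}-m_q).\label{sym}
\end{gather}
The second part of the next proposition plays the role of a critical Gagliardo-Nirenberg inequality. Set
\[
p_1=1+\frac1{\alpha_*}=2d+1,\qquad p_2=1+\frac1{\beta_*}=\frac{3d}2+1 .
\]
Both numbers exceed $2$.

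\begin{proposition}\label{prop:GN}
There are constants $C_1,C_*>0$, depending only on $d,\s,T,\|b\|_\infty$, such that the following hold.
\begin{itemize}
\item[(i)] Let $w=w_1(t,z)+w_2(t,x)$ with $w_1,w_2$ bounded and nonnegative, and suppose that
\[
A:=\|w_1\|^{p_1}_{L^{p_1}(Q)}+\|w_2\|^{p_2}_{L^{p_2}((0,T)\times\R^d)}<\infty .
\]
Then the functions
\[
k(t)=\sup_z\EE_{t,z}\,e^{\int_t^Tw},\qquad \hat k(t)=\sup_z\hat\EE_z\,e^{\int_0^tw(t-s,\hat Z_s)ds}
\]
have norm at most $4\sqrt T\,e^{C_1A}$ in $L^2(0,T)$.
\item[(ii)] There is $C$ such that, for every $q\in L^\infty(Q)$,
\begin{equation}\label{GN}
N(q):=\int_Qm_q^{1+\alpha_*}+\int_0^T\!\!\int_{\R^d}\rho_q^{1+\beta_*}\le C_*H(q|0)+C .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) The function $k$ is bounded. It is measurable because $e^{t\|w\|_\infty}k(t)$ is nondecreasing. We use the identity
\begin{equation}\label{expid}
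e^{\int_t^Tw}=1+\int_t^Tw(s,Z_s)\,e^{\int_s^Tw}\,ds .
\end{equation}
Together with the Markov property and \eqref{ker1}-\eqref{ker2}, it gives
\[
k(t)\le1+C\sum_{i=1}^2\int_t^T(s-t)^{-1+1/p_i}\,\|w_i(s)\|_{p_i}\,k(s)\,ds .
\]
By the Hardy-Littlewood-Sobolev and H\"older inequalities, the part of the last term coming from $s$ in an interval $I$ has $L^2$ norm at most
\[
C\sum_{i=1}^2\Big(\int_I\|w_i(s)\|_{p_i}^{p_i}\,ds\Big)^{1/p_i}\|k\|_{L^2(I)} .
\]
This is at most $\half\|k\|_{L^2(I)}$ provided that $I$ contributes at most $\delta_0$ to $A$, where $\delta_0>0$ depends only on $d,\s,T,\|b\|_\infty$.

Split $[0,T]$ into $J\le1+A/\delta_0$ such intervals $I_1,\dots,I_J$, numbered from right to left, and put $x_j=\|k\|_{L^2(I_j)}$. Then $x_j\le\sqrt T+\half\sum_{l\le j}x_l$. The partial sums $s_j=x_1+\dots+x_j$ therefore satisfy $s_j\le2s_{j-1}+2\sqrt T$, and $\|k\|_{L^2}\le s_J\le2^{J+1}\sqrt T$. This is the claim for $k$. Reversing time gives the claim for $\hat k$.

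(ii) By \eqref{dual}, the density of $Z_s$ under $\PP$ is $\hat\EE_z\,m_0(\hat Z_s)\le C\omega(v)$. So $Z_s$ and $X_s$ have bounded densities, and for $w$ as in (i) we get $\EE_\PP\,w(s,Z_s)\le C\sum_i\|w_i(s)\|_{p_i}$. Since $\Pi_0\le\PP/c_0$, part (i) and \eqref{expid} yield
\[
\EE_{\Pi_0}e^{\int_0^Tw}\le C+C\sum_{i=1}^2\int_0^Tk(s)\|w_i(s)\|_{p_i}\,ds\le C(1+A)e^{C_1A}\le Ce^{(C_1+1)A}.
\]
Take $w_1=\lambda m_q^{\alpha_*}$ and $w_2=\lambda\rho_q^{\beta_*}$ with $\lambda=1/(2C_1+2)$. Then $A\le\lambda^2N(q)<\infty$. The entropy inequality $\EE_{\Pi_q}\xi\le H(q|0)+\ln\EE_{\Pi_0}e^\xi$ gives
\[
\lambda N(q)=\EE_{\Pi_q}\int_0^Tw\le H(q|0)+C+\frac\lambda2N(q).
\]
This proves \eqref{GN} with $C_*=2/\lambda$.
\end{proof}

We now fix $\kappa_0=\s^2/(4C_*)$ and prove the main estimate.

\begin{proposition}\label{prop:apriori}
Under (A) or (B), every bounded solution of \eqref{KFP}-\eqref{pot} satisfies $m\le C\omega$. The constant $C$ depends on $f$ only through $K,h,\alpha,\beta$.
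\end{proposition}

\begin{proof}
Let $q$ be the potential of the solution, and write $H=H(q|0)$, $N=N(q)$, $\mu=\mu_q$. All constants below are independent of the solution.

\smallskip\noindent\emph{Step 1: integral bounds.}
After enlarging $K$, in both cases $f$ satisfies a lower bound as in (A) and the upper bound in (B). Let $M_0=2\|\bar m\|_\infty$. Since $m-\bar m\ge m/2$ on $\{m\ge M_0\}$, we have
\[
q(m-\bar m)\le q^+m-\half q^-m+\s^{-2}\big(h(M_0)+K\rho^\beta\big)\bar m .
\]
By \eqref{sym}, $H\le(q,m-\bar m)$. Therefore
\[
H+\half(q^-,m)\le\frac N{4C_*}+C+C\int_0^T\!\!\int_{\R^d}\rho^\beta\bar\rho\le\frac N{2C_*}+C .
\]
The last step uses Young's inequality, $\beta<1+\beta_*$, and the fact that $\bar\rho$ is bounded and integrable. Combining this with \eqref{GN}, we obtain
\begin{equation}\label{step1}
N+(q^-,m)\le C .
\end{equation}

\smallskip\noindent\emph{Step 2: conclusion in case (B).}
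Here $\mu\ge c_0e^{-KT/\s^2}$. Apply Proposition \ref{prop:GN}(i) to $w=2\kappa_0\s^{-2}(m^{\alpha_*}+\rho^{\beta_*})$, for which $A\le C$ by \eqref{step1}. Since $2q^+\le C+w$, formulas \eqref{FK} and \eqref{weight} give
\[
m(t,z)\le C\big(k(t)\hat k(t)\big)^{1/2}\omega(v).
\]
The weight $\omega$ is integrable and $\alpha_*,\beta_*<1$, so $w(t,z)\le C(k(t)+\hat k(t))$. The right hand side is bounded in $L^1(0,T)$. By their definitions, $k$ and $\hat k$ are then bounded by a constant, and $m\le C\omega$.

\smallskip\noindent\emph{Step 3: upper bounds in case (A).}
By \eqref{step1}, $m^\alpha$ is bounded in $L^p(Q)$ with $p=(1+\alpha_*)/\alpha>p_1$. Likewise $\rho^\beta$ is bounded in $L^p((0,T)\times\R^d)$ with $p=(1+\beta_*)/\beta>p_2$. By \eqref{ker1}-\eqref{ker2} and H\"older's inequality in time, there is $\gamma>0$ such that
\begin{equation}\label{kato}
\EE_{t,z}\int_t^{t'}(1+m^\alpha+\rho^\beta)\le C(t'-t)^\gamma,\qquad 0\le t<t'\le T .
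\end{equation}
The same holds for $\hat Z$ with time reversed. Apply Khasminskii's lemma to $2q^+$ on intervals of a fixed small length, and use the Markov property. With \eqref{weight}, this gives
\begin{equation}\label{upper}
\phi\le C_2,\qquad \psi\le C_2\,\omega/\mu .
\end{equation}

\smallskip\noindent\emph{Step 4: lower bound for $\mu$ in case (A).}
By \eqref{upper}, $m\le C_2\phi/\mu$. Thus $h(m)$ is under control wherever $\phi$ is at most a fixed multiple of $\mu$. We stop the process when it leaves that region.

Fix $z$ with $m_0(z)>0$ and work under $\PP_{0,z}$, with the completed natural filtration $(\mathcal F_s)$. For $\delta\in(0,T)$, set
\[
\xi=\frac K{\s^2}\int_0^\delta\rho^\beta(s,X_s)\,ds,\qquad \eta=\int_\delta^Tq^-(s,Z_s)\,ds .
\]
By \eqref{kato}, $\EE\xi\le C_3$ with $C_3$ independent of $\delta$ and $z$. Next, we have
\[
q^-\le q^-m+\s^{-2}\big(h(1)+K\rho^\beta\big).
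\]
So \eqref{ker1} with $p=1$, together with \eqref{step1} and \eqref{kato}, gives $\EE\eta\le C_\delta:=C(1+\delta^{-2d})$. Define
\[
c_1=\frac{c_0}2e^{-4C_3/c_0},\qquad M=\frac4{c_1},
\]
and then fix $\delta$ so small that $\delta\,h(C_2M)\le\s^2\ln2$.

Let $Y_s$ be a right-continuous version of $\EE[g(Z_T)e^{\int_s^Tq}\,|\,\mathcal F_s]$. Then $e^{\int_0^sq}\,Y_s$ is a bounded martingale, and $Y_s=\phi(s,Z_s)$ almost surely for each $s$. Put
\[
\tau=\delta\wedge\inf\{s:Y_s>M\mu\}.
\]
Almost surely, $m(s,Z_s)\le C_2M$ for almost every $s<\tau$. Hence $e^{\int_0^\tau q}\ge\half e^{-\xi}$. Since $g\le1$, we also have
\[
Y_\tau\ge\min\{M\mu,Y_\delta\}\ge\EE\big[g(Z_T)\min\{M\mu,e^{-\eta}\}\,\big|\,\mathcal F_\delta\big].
\]
As $\xi$ is $\mathcal F_\delta$-measurable, optional stopping gives
\[
\phi(0,z)=\EE\big[e^{\int_0^\tau q}\,Y_\tau\big]\ge\half\,\EE\big[g(Z_T)\,e^{-\xi}\min\{M\mu,e^{-\eta}\}\big].
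\]
By Markov's inequality, the event $G=\{\xi\le4C_3/c_0,\ \eta\le4C_\delta/c_0\}$ has probability at least $1-c_0/2$. Then \eqref{c0} and $g\le1$ imply $\EE[g(Z_T)\mathbf 1_G]\ge c_0/2$. Consequently
\[
\phi(0,z)\ge\min\{2\mu,c_2\},\qquad c_2=\frac{c_1}2e^{-4C_\delta/c_0}.
\]
Taking the infimum over $z$ gives $\mu\ge\min\{2\mu,c_2\}$. Since $\mu>0$, this forces $\mu\ge c_2$, and \eqref{upper} yields $m\le C\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The truncation $f_n(t,z,m,r)=f(t,z,m\wedge n,r\wedge n)$ is bounded, and it satisfies (A) or (B) with the same $K,h,\alpha,\beta$. The ball $\{\|q\|_\infty\le\s^{-2}\|f_n\|_\infty\}$ is convex, and it is compact and metrizable in the weak-$*$ topology. The map
\[
q\mapsto\s^{-2}f_n(\cdot,m_q,\rho_q)
\]
sends this ball into itself and is continuous by Proposition \ref{prop:lin}(iii). By the Schauder-Tychonoff theorem it has a fixed point, which gives a bounded solution for $f_n$. Proposition \ref{prop:apriori} bounds $m$ and $\rho$ independently of $n$. For large $n$ the truncation is therefore inactive, and we have a bounded solution for $f$.

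By \eqref{compare}, $\phi$ has a positive lower bound on compact sets, so $u$ is locally bounded. The functions $\phi,\psi$ satisfy \eqref{reg} for all $p$. By Friedrichs' lemma, their mollifications converge in $L^p_{loc}$ together with the derivatives in \eqref{reg}. The chain and product rules therefore apply. They show that $u,m$ satisfy \eqref{reg} and that, almost everywhere,
\begin{align*}
(\pd_t+L)u&=-\s^2q-\half|D_vu|^2,\\
(\pd_t-L^*)m&=-\s^2\diver_v(\psi D_v\phi)=-\diver_v(mD_vu).
\end{align*}
The initial and terminal data are attained in $L^1_{loc}$. Finally, $m(t)$ is a probability density by Proposition \ref{prop:lin}(i).
\end{proof}

\begin{remark}\label{rem}
In \cite{C}, $m_0$ is bounded with support bounded only in $v$, and $-C(1+|x|+|v|^2)\le u_T\le C$. For such data \eqref{c0} may fail. If $f$ is bounded, as it is in \cite{C}, the fixed point argument still gives a locally bounded weak solution of \eqref{KFP}-\eqref{pot}.

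Indeed, Jensen's inequality gives $\bar\phi(0,z)\ge ce^{-C|x|}$ on the support of $m_0$, so $\bar\psi\le Ce^{C|z|}$. The bounds \eqref{compare} and the integrability of $\bar m$ supply the domination needed in Proposition \ref{prop:lin}(iii), with almost everywhere convergence for $\rho$. Finally, $\psi_q$ is the increasing limit of the bounded solutions with initial data $\psi_q(0)\wedge j$. Their $v$-gradients are bounded in $L^2_{loc}$ by the local energy inequality, so $\psi_q$ is a weak solution.
\end{remark}

\section{Nonexistence for critical and supercritical rewards}
Here we prove Theorem \ref{thm:non}. As in Cirant and Ghilli \cite{cgh}, we combine a conserved energy with a convexity identity. Their convex quantity is the second moment of $m$. Ours is
\[
\mI(t)=\frac1{\s^2}\int\big(2|v|^2-3x\cdot D_vu\big)\,m\,dz .
\]
It is suggested by the $\mathrm{sl}(2,\R)$ symmetry of the Kolmogorov equation, for which see \cite{kbp}. This quantity has no sign and $\mI(0)$ is not prescribed by the data, so we shall have to absorb $\mI(0)$ into the energy.

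Throughout the section, the data and $f$ are those of Theorem \ref{thm:non}, and $(\phi,\psi)$ is a bounded solution with potential $q\ge0$. Since $b=0$, the uniqueness argument in Proposition \ref{prop:lin}(i) needs no gradient bound, and $(\phi,\psi)=(\phi_q,\psi_q)$. In the two cases we set, respectively,
\[
\nu=4d\alpha,\quad U(t)=\frac{\kappa}{\s^2(1+\alpha)}\int m^{1+\alpha}dz;\qquad
\nu=3d\beta,\quad U(t)=\frac{\kappa}{\s^2(1+\beta)}\int\rho^{1+\beta}dx .
\]
Thus $\nu\ge2$, with equality exactly at the critical exponent.

\begin{proposition}\label{prop:virial}
We have
\begin{itemize}
\item[(i)] $1\le\phi\le C$, and every spatial derivative of $\phi$ is bounded. The function $\psi$ and all its spatial derivatives have Gaussian decay, uniformly in $t\in[0,T]$.
\item[(ii)] The energy $\mE=\int\psi L\phi\,dz+U$ is constant in time, and
\begin{equation}\label{virial}
\mI'=2d+\int\psi\,(3x\cdot D_x+v\cdot D_v)\phi\,dz,\qquad \mI''=2\mE+(\nu-2)U .
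\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) Constants in this part may depend on $\varepsilon$ and on the solution. We have $\bar\phi=1$, and $\bar m(t)$ is a centered Gaussian density whose covariance $\Gamma_t$ is bounded and uniformly positive definite. By \eqref{FK}, $1\le\phi\le C$, and $\chi=\psi/\bar m$ lies between two positive constants. Duhamel's formula reads
\begin{equation}\label{boot}
\begin{aligned}
\phi(t)&=1+\int_t^TP_{s-t}(q\phi)(s)\,ds,\\
\chi(t)&=S_{0,t}\big(1/\phi(0)\big)+\int_0^tS_{s,t}(q\chi)(s)\,ds,
\end{aligned}
\end{equation}
where $S_{s,t}w(z)=\EE_\PP[w(Z_s)\,|\,Z_t=z]$.

For $s<t$, let $F$ be the matrix of $(x,v)\mapsto(x+(t-s)v,v)$. The law of $Z_s$ given $Z_t=z$ is Gaussian, with mean $\Gamma_sF^\top\Gamma_t^{-1}z$ and covariance $(\Gamma_s^{-1}+F^\top\Sigma_{t-s}^{-1}F)^{-1}$. Both this covariance and $\Sigma_{t-s}$ are at least $c(t-s)^3I_{2d}$. Hence $P_{t-s}$ and $S_{s,t}$ are Gaussian convolutions at scale at least $c(t-s)^{3/2}$, followed by a bounded linear substitution.

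These operators are therefore uniformly bounded on each H\"older space $C_b^r(\R^{2d})$. They map $L^\infty$ to $C_b^{1/4}$, and $C_b^r$ to $C_b^{r+1/2}$ for $r=\frac14,\frac34,\frac54,\dots$, with norm at most $C_r(t-s)^{-3/4}$. This bound is integrable in time.

If $\phi,\chi$ are bounded in $C_b^r$ uniformly in $t$, then so is $q$. In the first case this follows from $q=\kappa\s^{-2}\bar m^\alpha(\phi\chi)^\alpha$, because $\phi\chi$ is bounded away from zero. In the second case,
\[
q=\kappa\s^{-2}\bar\rho^{\,\beta}\Big(\int\phi\chi\,\frac{\bar m}{\bar\rho}\,dv\Big)^\beta .
\]
Here $\bar m/\bar\rho$ is a Gaussian density in $v$, with mean linear in $x$ and covariance independent of $x$. So the inner integral is bounded in $C_b^r$ and bounded away from zero.

Starting from $L^\infty$, and using the two lines of \eqref{boot} in turn, we find that $\phi$ and $\chi$ are bounded in every $C_b^r$, uniformly on $[0,T]$. Since $\psi=\bar m\chi$, this proves (i).

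(ii) By (i) and the equations, $\phi,\psi$ and their spatial derivatives are $C^1$ in time on $[0,T]$, and all the integrations by parts below are justified. For a differential operator $\mathcal A$ in $z$, write $\langle\mathcal A\rangle=\int\psi\,\mathcal A\phi\,dz$. If $\mathcal A$ has polynomial coefficients independent of time, \eqref{KFP} gives
\begin{equation}\label{heis}
\frac d{dt}\langle\mathcal A\rangle=\big\langle[L+q,\mathcal A]\big\rangle .
\end{equation}
Since $\pd_tm=\phi L^*\psi-\psi L\phi$, we obtain
\[
\frac d{dt}\langle L\rangle=\int q\,(\psi L\phi-\phi L^*\psi)\,dz=-\int q\,\pd_tm\,dz=-U' .
\]
Thus $\mE$ is constant. Now let
\[
\mD=3x\cdot D_x+v\cdot D_v,\qquad \mK=\frac2{\s^2}|v|^2-3x\cdot D_v,
\]
so that $\mI=\langle\mK\rangle$. Direct computation gives
\[
[L,\mD]=2L,\qquad [L,|v|^2]=\s^2(d+2v\cdot D_v),\qquad [L,x\cdot D_v]=v\cdot D_v-x\cdot D_x .
\]
The last two identities imply $[L,\mK]=\mD+2d$.

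The terms containing $q$ are
\[
\big\langle[q,\mK]\big\rangle=3\int m\,x\cdot D_vq\,dz=0,\qquad
\big\langle[q,\mD]\big\rangle=-\int m\,\mD q\,dz=\nu U .
\]
In the first case, these follow from $m\,Dq=\frac{\kappa\alpha}{\s^2(1+\alpha)}D(m^{1+\alpha})$, because the fields $(0,x)$ and $(3x,v)$ have divergence $0$ and $4d$. In the second case, $D_vq=0$, $\rho\,D_xq=\frac{\kappa\beta}{\s^2(1+\beta)}D_x(\rho^{1+\beta})$, and $3x$ has divergence $3d$.

Since $\int m\,dz=1$, formula \eqref{heis} gives $\mI'=\langle\mD\rangle+2d$ and $\mI''=2\langle L\rangle+\nu U$. This is \eqref{virial}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:non}]
Since $\phi(T)=1$, we have $\mI(T)\ge0$ and $\mI'(T)=2d$. By \eqref{virial}, $\mI''\ge2\mE$. Hence
\begin{equation}\label{taylor}
\mI(0)=\mI(T)-T\mI'(T)+\int_0^Tt\,\mI''(t)\,dt\ge-2dT+T^2\mE .
\end{equation}
Let $w=\ln\phi(0)$ and $p=D_vw$. The initial density satisfies
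\[
D_vm_0=-\frac v{\s^2\varepsilon^2}m_0,\qquad v\cdot D_xm_0=\varepsilon^{-4}x\cdot D_vm_0 .
\]
The second relation allows us to eliminate $D_xw$ from the energy. Integrating by parts,
\begin{align*}
\mE&=U(0)+\int m_0\Big(\frac{\s^2}2|p|^2+\frac{\s^2}2\Delta_vw+v\cdot D_xw\Big)dz\\
&=U(0)+\int m_0\Big(\frac{\s^2}2|p|^2+p\cdot\Big(\frac v{2\varepsilon^2}+\frac x{\varepsilon^4}\Big)\Big)dz .
\end{align*}
Moreover $\mI(0)=2d\varepsilon^2-3\int m_0\,x\cdot p\,dz$. With $\zeta=\frac v{2\varepsilon^2}+\big(\frac1{\varepsilon^4}+\frac3{T^2}\big)x$, inequality \eqref{taylor} becomes
\[
U(0)+\int m_0\Big(\frac{\s^2}2|p|^2+p\cdot\zeta\Big)dz\le\frac{2d}T+\frac{2d\varepsilon^2}{T^2}.
\]
The expression in parentheses is at least $-|\zeta|^2/(2\s^2)$. Computing the Gaussian moments, we find
\begin{equation}\label{necessary}
U(0)\le\frac d{8\varepsilon^2}+\frac d2\Big(\frac1\varepsilon+\frac{3\varepsilon^3}{T^2}\Big)^2+\frac{2d}T+\frac{2d\varepsilon^2}{T^2}
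=\frac{5d}{8\varepsilon^2}+O(1)
\end{equation}
as $\varepsilon\to0$. On the other hand, $U(0)=\kappa\Theta\varepsilon^{-\nu}$, where in the two cases, respectively,
\[
\Theta=\s^{-2}(2\pi\s^2)^{-d\alpha}(1+\alpha)^{-d-1},\qquad
\Theta=\s^{-2}(2\pi\s^2)^{-d\beta/2}(1+\beta)^{-d/2-1}.
\]
This contradicts \eqref{necessary} for all small $\varepsilon$ if $\nu>2$, or if $\nu=2$ and
\begin{equation}\label{kappa1}
\kappa>\kappa_1:=\frac{5d}{8\Theta}.
\end{equation}
The theorem follows.
\end{proof}

\section{Convergence of the iterative scheme}
We show that \eqref{scheme} decreases the potential functional of the game. The descent estimate is measured in relative entropy, in the spirit of \cite{bbt}. The final uniqueness argument is that of Lasry and Lions \cite{ll}.

\begin{proof}[Proof of Theorem \ref{thm:scheme}]
Take $n$ larger than the bound on $m$ in Proposition \ref{prop:apriori}. Then every bounded solution for $f_n=f(\cdot,m\wedge n)$ is a solution for $f$. The iterates satisfy $\|q^{(k)}\|_\infty\le\s^{-2}\|f_n\|_\infty$. By \eqref{compare},
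\[
m^{(k)}:=\phi^{(k)}\psi^{(k)}\le C\bar m\le M,
\]
with $C,M$ independent of $k$ and $\theta$. Define
\[
\mJ(q)=(q,m_q)-\Lambda(q)-\int_QF(t,z,m_q),\qquad F(t,z,m)=\s^{-2}\int_0^mf_n(t,z,y)\,dy .
\]
The sequence $\mJ(q^{(k)})$ is bounded.

Let $q,q'$ be two consecutive iterates, with densities $m,m'$. Put $S=H(q'|q)+H(q|q')$ and $\ell=\ell_n/\s^2$. Relative entropy does not increase when passing to marginals. So for every $t$,
\[
S\ge\int(m'-m)\ln\frac{m'}m\,dz\ge\frac1M\int|m'-m|^2dz ,
\]
and hence $\|m'-m\|_{L^2(Q)}^2\le TMS$. Since $F+\frac\ell2m^2$ is convex in $m$, we also have
\[
F(m')-F(m)\ge\s^{-2}f_n(m)(m'-m)-\frac\ell2|m'-m|^2 .
\]
Now use \eqref{ent}, \eqref{sym} and the relation $\s^{-2}f_n(m)-q=(q'-q)/\theta$:
\begin{align*}
\mJ(q')-\mJ(q)&=H(q'|q)+(q,m'-m)-\int_Q\big(F(m')-F(m)\big)\\
&\le S-\frac S\theta+\frac{\ell TM}2S .
\end{align*}
If $\theta\le(2+\ell TM/2)^{-1}$, the right hand side is at most $-S$. Therefore $\sum_k\|m^{(k+1)}-m^{(k)}\|_{L^2(Q)}^2<\infty$, and $m^{(k+1)}-m^{(k)}\to0$ almost everywhere.

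The residuals $e_k=q^{(k)}-\s^{-2}f_n(m^{(k)})$ satisfy
\[
e_{k+1}=(1-\theta)e_k+\s^{-2}\big(f_n(m^{(k)})-f_n(m^{(k+1)})\big).
\]
Each function $f_n(t,z,\cdot)$ is uniformly continuous, so $e_k\to0$ almost everywhere.

Any subsequence of $q^{(k)}$ has a further subsequence converging weakly-$*$ to some $q$. Along it, $(\phi^{(k)},\psi^{(k)})\to(\phi_q,\psi_q)$ pointwise by Proposition \ref{prop:lin}(iii). Since $e_k\to0$, we get $q=\s^{-2}f_n(m_q)$. Thus the limit is a bounded solution.

By dominated convergence, the sequence $m^{(k)}$ is relatively compact in $L^2(Q)$. Its increments tend to zero, so its set of limit points is connected. If there are at most countably many bounded solutions, this set is also countable, and hence is a single point. A solution is determined by its density through \eqref{pot} and \eqref{FK}. The whole sequence therefore converges.

Finally, let $f$ be nonincreasing in $m$, and let $q,q'$ be the potentials of two bounded solutions. The right hand side of \eqref{sym} is then nonpositive. Hence $\Pi_q=\Pi_{q'}$, so $m_q=m_{q'}$ and $q=q'$.
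\end{proof}

\begin{thebibliography}{99}
\bibitem{ammt} Y. Achdou, P. Mannucci, C. Marchi, N. Tchou, Deterministic mean field games with control on the acceleration, arXiv:1908.03330.
\bibitem{agm} D. M. Ambrose, M. Griffin-Pickering, A. R. M\'esz\'aros, Kinetic-type mean field games with non-separable local Hamiltonians, arXiv:2403.12829.
\bibitem{bbt} H. H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, \emph{Math. Oper. Res.} 42 (2017).
\bibitem{bdh} E. Bayraktar, Z. Ding, H. Horikawa, Kinetic mean-field planning via Schr\"odinger bridges: existence, penalization, and consistency bounds, arXiv:2610.28924.
\bibitem{C} F. Camilli, A quadratic Mean Field Games model for the Langevin equation, arXiv preprint, July 2020.
\bibitem{cllp} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, A. Porretta, Long time average of mean field games, \emph{Netw. Heterog. Media} 7 (2012).
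\bibitem{cgh} M. Cirant, D. Ghilli, Existence and non-existence for time-dependent mean field games with strong aggregation, arXiv:2011.00798.
\bibitem{cgo} M. Cirant, A. Goffi, Maximal $L^q$-regularity for parabolic Hamilton-Jacobi equations and applications to mean field games, \emph{Ann. PDE} 7 (2021).
\bibitem{ct} M. Cirant, D. Tonon, Time-dependent focusing mean-field games: the sub-critical case, arXiv:1704.04014.
\bibitem{gm} M. Griffin-Pickering, A. R. M\'esz\'aros, A variational approach to first order kinetic mean field games with local couplings, arXiv:2112.03141.
\bibitem{G} O. Gu\'eant, Mean field games equations with quadratic Hamiltonian: a specific approach, arXiv:1106.3269.
\bibitem{gll} O. Gu\'eant, J.-M. Lasry, P.-L. Lions, Mean field games and applications, in \emph{Paris-Princeton Lectures on Mathematical Finance 2010}, Springer, 2011.
\bibitem{hcm} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).
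\bibitem{kh} R. Z. Khasminskii, On positive solutions of the equation $\mathfrak Au+Vu=0$, \emph{Theory Probab. Appl.} 4 (1959).
\bibitem{kbp} S. D. Koval, A. Bihlo, R. O. Popovych, Extended symmetry analysis of remarkable (1+2)-dimensional Fokker-Planck equation, arXiv:2205.13526.
\bibitem{ll} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).
\bibitem{leo} C. L\'eonard, A survey of the Schr\"odinger problem and some of its connections with optimal transport, \emph{Discrete Contin. Dyn. Syst.} 34 (2014).
\bibitem{ms} N. Mimikos-Stamatopoulos, Weak and renormalized solutions to a hypoelliptic Mean Field Games system, arXiv:2105.05777.
\bibitem{omd} J. P\'erolat et al., Scaling up mean field games with online mirror descent, arXiv:2103.00623.
\bibitem{rs} L. P. Rothschild, E. M. Stein, Hypoelliptic differential operators and nilpotent groups, \emph{Acta Math.} 137 (1976).
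\end{thebibliography}

\end{document}
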